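# Split Selection in Decision Trees by Extrapolating the Empirical Entropy: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision trees commonly choose a split by comparing estimates of mutual information. Let $S$ be the number of pairs formed by a feature value and a class label. Zhu, Jiao, Han and Weissman showed that a minimax rate-optimal estimator makes this choice reliably from $n\gg S/\log S$ samples, whereas the maximum likelihood estimator (MLE) needs $n\gg S$. Their proof imports the analysis of optimal entropy estimators and two-sided bounds on the bias of the MLE.

We give a short proof that imports neither. The bias of the empirical entropy, as a function of the sample size, is the moment sequence of a function bounded by $S$. This identity gives the guarantee for the MLE, and applying it to the square of a Legendre kernel gains the factor $\log S$. The failure of the MLE follows from a union bound on the empty cells of a contingency table.

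## 1 Introduction

A classification tree is grown by repeatedly choosing a feature on which to divide the data. The ID3 algorithm [1] takes the feature with the largest empirical mutual information with the label. This score favors features with many values [2], and Nowozin [3] proposed computing it with better entropy estimators. Zhu, Jiao, Han and Weissman [4, Theorem 1] quantified the benefit: optimal estimators save a logarithmic factor in the number of samples needed to avoid a bad split.

Most of the difficulty lies in a fact that [4] cites: entropy on $S$ symbols can be estimated from $n\gg S/\log S$ samples. This is due to Valiant and Valiant [5]. Jiao, Venkat, Han and Weissman [6] and Wu and Yang [7] found the minimax rate. Their proofs Poissonize and split the sample, classify symbols as rare or frequent, and treat the rare ones by best polynomial approximation of $x\log x$.

The simplest earlier route we know, and the closest to ours, is in the work of Lyu and Huang on streaming estimation [8, Section 3]. They start from Zhang's series [9], written in terms of expected numbers of distinct symbols. They move its tail to a grid, apply a Chebyshev approximation of $x\log x$, and estimate the result from equally spaced prefixes of the sample. Two devices that we use appear there: equal spacing turns the choice of weights into the choice of a polynomial, and the absolute sum of the weights controls the standard deviation.

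Combining MLEs from several sample sizes is the generalized jackknife [10], and such extrapolation has long been applied to entropy [11]. At fixed order and with bounded coefficients, it does not improve the order of the worst-case bias per symbol [12, Corollary 1]. We let the order grow like $\log n$. Our bias identity comes from a change of variables in the integral formula of Merhav and Sason [13, Eq. (77)], which we rederive. The variance argument is that of Antos and Kontoyiannis [14], and the polynomial is the classical Legendre kernel polynomial [15].

### 1.1 Main contributions

We simplify both directions of the theorem of [4].

1. We derive both positive statements from one lemma about the empirical entropy. In particular, we prove the $S/\log S$ upper bound from scratch, without Poissonization, classification of symbols or approximation of $x\log x$.

2. We prove the negative statement by a first-moment calculation for an explicit distribution, which covers the whole range $n\lesssim S$. The proof also shows that the probability of a mistake tends to one when $n\to\infty$.

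Apart from elementary probability, we use only the two textbook facts stated in Section 2.2.

## 2 Preliminaries

Notation: logarithms are natural. We write $x\lesssim y$ if $x/y$ is bounded by a constant, and $x\gg y$ if $x/y\to\infty$. For a random variable $Z$, let $\|Z\|=(\mathbb EZ^2)^{1/2}$ and $\operatorname{sd}(Z)=\|Z-\mathbb EZ\|$.

### 2.1 Split selection

We observe $n$ independent copies of $(C,A_1,A_2)$, whose law $P$ is unknown. The label $C$ has an alphabet of size $c$, and each feature $A_i$ has an alphabet of size $a$. Given an estimator $\hat I$ of the mutual information

$$I(C;A)=H(C)+H(A)-H(C,A), \tag{1}$$

we select the index $\hat i\in\{1,2\}$ that maximizes $\hat I(C;A_i)$. Ties are broken in a fixed way or by a coin; this convention matters only when $n=1$. The worst-case probability of a mistake with margin $\delta$ is

$$e_\delta(\hat I)=\sup_P\ \mathbb P\big(I(C;A_{\hat i})<I(C;A_{3-\hat i})-\delta\big).$$

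### 2.2 Estimation of entropy and mutual information

Let $X_1,X_2,\dots$ be independent samples from a distribution $(p_x)$ with entropy $H=-\sum_xp_x\log p_x$. If $N_x$ counts the occurrences of $x$ among the first $k$ samples, the MLE based on those samples is

$$\hat H_k=\sum_{x:N_x>0}\frac{N_x}{k}\log\frac{k}{N_x}=\frac1k\sum_{i=1}^k\log\frac{k}{N_{X_i}}. \tag{2}$$

Using $\hat H_n$ for each term of (1) gives $\hat I^{\rm MLE}$.

The *risk* of an estimator is its worst-case root mean squared error, for example $R(\hat I)=\sup_P\|\hat I-I\|$. An estimator is *minimax rate-optimal* if its risk is within a constant factor of the smallest possible risk.

We use the following two facts.

**Bounded differences** (a case of the Efron–Stein inequality [16]). If a function of $k$ independent variables changes by at most $\Delta$ when any one variable is changed, then its variance is at most $k\Delta^2$.

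**Legendre polynomials** [15]. The polynomials

$$L_j(u)=\sum_{i=0}^j(-1)^{j-i}\binom ji\binom{j+i}{i}u^i \tag{3}$$

are orthogonal on $[0,1]$, with $L_j(1)=1$ and $\int_0^1L_j^2=1/(2j+1)$.

## 3 Theoretical results

The following statement contains Theorem 1 of [4]. All proofs are in Appendix A.

**Theorem 1.** *Let $a,c\to\infty$.*

*(i) Suppose $n\gg ac/(\log a+\log c)$. Let $\hat I$ be a minimax rate-optimal estimator of mutual information, or be obtained through (1) from minimax rate-optimal estimators of entropy. Then $e_\delta(\hat I)\to0$ for every $\delta>0$. The same holds for the explicit estimator $\tilde I$ defined below.*

*(ii) Suppose $n\gg ac$. Then $e_\delta(\hat I^{\rm MLE})\to0$ for every $\delta>0$.*

*(iii) Suppose $n\le Kac$ for a constant $K\ge1$, and put $\delta=1/(128K)$. Then $e_\delta(\hat I^{\rm MLE})\ge2\delta$ for all large $a$ and $c$. If also $n\to\infty$, then $e_\delta(\hat I^{\rm MLE})\to1$.*

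The explicit estimator is a linear combination of MLEs. For $n\ge2$, put

$$d=\Big\lceil\frac{\log n}{20}\Big\rceil,\qquad m=\Big\lfloor\frac{n}{2d-1}\Big\rfloor,\qquad Q=\frac1{d^2}\sum_{j=0}^{d-1}(2j+1)L_j.$$

Define the weights $r_j$ and the estimator $\tilde H$ by

$$Q(u)^2=\sum_{j=1}^{2d-1}r_ju^{j-1},\qquad \tilde H=\sum_{j=1}^{2d-1}r_j\hat H_{jm}. \tag{4}$$

Using $\tilde H$ for each term of (1) gives $\tilde I$. The next bound replaces the appeal to [6, 7].

**Theorem 2.** *For every $n\ge2$ and every distribution on at most $S$ symbols,*

$$\|\tilde H-H\|\lesssim\frac{S}{n\log n}+\frac{(\log n)^{3/2}}{n^{1/4}},$$

*with an absolute implied constant.*

## 4 Discussion

**The upper bound.** Even without its memory-saving machinery, the argument of [8] bounds a discretization error and a uniform approximation error, and it treats the variance of the initial part of the series scale by scale. None of these steps occurs here. The bias of (4) is a single integral against a square, which we bound by orthogonality. The results of [6, 7, 8] give the optimal dependence on the accuracy as well. Theorem 1 does not need this, and the second term in Theorem 2 is not optimal.

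**The lower bound.** The proof in [4] cites upper and lower bias estimates from [6]. It reduces to $n\ge15ac$ on the ground that more samples help, and it ends with a perturbation of the distribution that is left unspecified. Our example has a gap in mutual information from the start, and it needs neither the bias estimates nor the reduction.

**The constant $\delta$.** In [4], $K$ is the universal constant implicit in $n\lesssim ac$, so our $\delta$ is universal in the same sense. The order $1/K$ is best possible for a mistake probability that stays away from zero. If one asks only that the probability be positive, then $\delta=1/128$ works for every $n$. Both points are checked at the end of Appendix A.

## 5 Conclusion

The logarithmic advantage of optimal split scoring over the MLE can be proved by studying the MLE alone. Empty cells inflate the score of an irrelevant feature until $n\gg ac$. The dependence of the bias on the sample size is regular enough that a combination of $O(\log n)$ MLEs removes it once $n\gg ac/\log(ac)$.

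## References

[1] J. R. Quinlan. Induction of decision trees. *Machine Learning*, 1:81–106, 1986.

[2] A. P. White and W. Z. Liu. Bias in information-based measures in decision tree induction. *Machine Learning*, 15:321–329, 1994.

[3] S. Nowozin. Improved information gain estimates for decision tree induction. In *ICML*, 2012.

[4] B. Zhu, J. Jiao, Y. Han and T. Weissman. Improving decision tree learning by optimal split scoring function estimation. Manuscript, November 2017.

[5] G. Valiant and P. Valiant. Estimating the unseen: an n/log(n)-sample estimator for entropy and support size, shown optimal via new CLTs. In *STOC*, pages 685–694, 2011.

[6] J. Jiao, K. Venkat, Y. Han and T. Weissman. Minimax estimation of functionals of discrete distributions. *IEEE Transactions on Information Theory*, 61(5):2835–2885, 2015.

[7] Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 62(6):3702–3720, 2016.

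[8] Z. Lyu and Z. Huang. Optimal sample complexity for streaming entropy estimation. arXiv:2612.32352, 2026.

[9] Z. Zhang. Entropy estimation in Turing's perspective. *Neural Computation*, 24(5):1368–1389, 2012.

[10] W. R. Schucany, H. L. Gray and D. B. Owen. On bias reduction in estimation. *Journal of the American Statistical Association*, 66:524–533, 1971.

[11] S. P. Strong, R. Koberle, R. R. de Ruyter van Steveninck and W. Bialek. Entropy and information in neural spike trains. *Physical Review Letters*, 80:197–200, 1998.

[12] J. Jiao, Y. Han and T. Weissman. Bias correction with jackknife, bootstrap, and Taylor series. arXiv:1709.06183.

[13] N. Merhav and I. Sason. An integral representation of the logarithmic function with applications in information theory. *Entropy*, 22(1):51, 2020. Equation numbers refer to arXiv:1912.05812.

[14] A. Antos and I. Kontoyiannis. Convergence properties of functional estimates for discrete distributions. *Random Structures & Algorithms*, 19:163–193, 2001.

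[15] G. Szegő. *Orthogonal Polynomials*. American Mathematical Society, fourth edition, 1975.

[16] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*, Chapter 3. Oxford University Press, 2013.

## A Proofs of Theorems 1 and 2

### A.1 The empirical entropy

**Lemma 1.** *For each distribution on at most $S$ symbols there is a function $w:(0,1)\to[-S,S]$ such that, for all $k\ge1$,*

$$H-\mathbb E\hat H_k=\int_0^1w(t)(1-t)^{k-1}\,dt. \tag{5}$$

*Moreover, $\operatorname{sd}(\hat H_k)\le(1+\log k)/\sqrt k$.*

*Proof.* Discard the symbols of probability zero. Let $g(s)=-1/\log(1-s)$ for $0<s<1$, and $g(s)=0$ for $s\ge1$. Since $s\le-\log(1-s)\le s/(1-s)$ on $(0,1)$,

$$0\le\frac1s-g(s)\le1\qquad\text{for all }s>0. \tag{6}$$

Integrating $(1-s)^y$ over $0<s<1$ and $0<y<b$ in both orders gives

$$\log(1+b)=\int_0^1\big(1-(1-s)^b\big)g(s)\,ds.$$

For $B\sim\operatorname{Bin}(k-1,p)$ we have $\mathbb E(1-s)^B=(1-ps)^{k-1}$. The substitution $t=ps$ therefore yields

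$$p\,\mathbb E\log(1+B)=\int_0^1\big(1-(1-t)^{k-1}\big)g(t/p)\,dt.$$

When $p=1$, the left side is $\log k$. Given $X_i=x$, the count $N_x$ is distributed as $1+\operatorname{Bin}(k-1,p_x)$. Taking expectations in (2), we obtain

$$\mathbb E\hat H_k=\int_0^1\big(1-(1-t)^{k-1}\big)w(t)\,dt, \tag{7}$$

where

$$w(t)=g(t)-\sum_xg(t/p_x)=\sum_x\Big[\frac{p_x}{t}-g(t/p_x)\Big]-\Big[\frac1t-g(t)\Big].$$

By (6), each bracket lies in $[0,1]$, so $-1\le w\le S$. As $k\to\infty$, we have $\hat H_k\to H$ almost surely, and $0\le\hat H_k\le\log S$. Bounded convergence on both sides of (7) gives $H=\int_0^1w$. Subtracting (7) proves (5).

For the variance, write $k\hat H_k=k\log k-\sum_xN_x\log N_x$. The increments of $j\log j$ on $\{0,\dots,k\}$ lie in $[0,1+\log k]$. Changing one sample adds one such increment and subtracts another, so it changes $\hat H_k$ by at most $(1+\log k)/k$. The bounded differences inequality finishes the proof. ∎

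### A.2 Proof of Theorem 2

The polynomial $Q$ is a convex combination of $L_0,\dots,L_{d-1}$. Hence $\sum_jr_j=Q(1)^2=1$, and by orthogonality

$$\int_0^1Q^2=\frac1{d^4}\sum_{j<d}(2j+1)=\frac1{d^2}.$$

Apply (5) to each term of (4), and substitute $u=(1-t)^m$:

$$|H-\mathbb E\tilde H|=\left|\int_0^1w(t)\,Q\big((1-t)^m\big)^2(1-t)^{m-1}\,dt\right|\le\frac Sm\int_0^1Q(u)^2\,du=\frac{S}{md^2}.$$

Since $m\ge n/(4d)$, this is at most $80S/(n\log n)$.

By (3), the absolute values of the coefficients of $L_j$ sum to at most $2^j4^j=8^j$. The corresponding sum for $Q$ is thus at most $8^{d-1}$, so $\sum_j|r_j|\le64^{d-1}\le n^{1/4}$. The triangle inequality and Lemma 1 give

$$\operatorname{sd}(\tilde H)\le\sum_j|r_j|\operatorname{sd}(\hat H_{jm})\le n^{1/4}\,\frac{1+\log n}{\sqrt m}\lesssim\frac{(\log n)^{3/2}}{n^{1/4}}.$$

Adding the bias and the standard deviation proves the theorem. ∎

### A.3 Proof of Theorem 1 (i) and (ii)

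A mistake requires one of the two scores to be wrong by more than $\delta/2$. By Markov's inequality for the squared errors, $e_\delta(\hat I)\le8R(\hat I)^2/\delta^2$. It therefore suffices to show that the risk tends to zero. Put $S=ac$, which bounds all three alphabet sizes in (1).

(i) If $n\gg S/\log S$, then eventually $\log n\ge\frac12\log S$, so the bound in Theorem 2 tends to zero. Thus $\tilde H$ has vanishing risk for each entropy in (1), and $R(\tilde I)\to0$. By definition, a minimax rate-optimal estimator of any of these quantities has risk at most a constant times that of $\tilde H$ or $\tilde I$. Its risk therefore vanishes too.

(ii) By (5), the bias of $\hat H_n$ is at most $S/n$ in absolute value. Hence

$$R(\hat I^{\rm MLE})\le3\Big(\frac Sn+\frac{1+\log n}{\sqrt n}\Big)\to0.\qquad∎$$

### A.4 Proof of Theorem 1 (iii)

Assume $a,c\ge8$, and choose $P$ as follows.

- The label $C$ is uniform.
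- The feature $A_1$ is independent of $C$. It has $a-1$ *rare* values, each of probability $q=1/(2Ka)$, and its last value carries the remaining mass.
- The feature $A_2$ is the indicator of $C\in T$, where $|T|\le c/2$ and $\delta<H(A_2)\le2\delta$. Such a set $T$ exists for all large $c$, by continuity of the binary entropy function.

Then $I(C;A_1)=0$ and $I(C;A_2)=H(A_2)>\delta$, so selecting $A_1$ is a mistake. Write $\hat I_1,\hat I_2$ for the two MLE scores.

If $n=1$, both scores vanish. The tie rule picks some index with probability at least $1/2$, and we give that index to the independent feature. From now on let $n\ge2$.

Let $(X_i,Y_i)$ be the samples of $(A_1,C)$, and let $\hat P$ denote their joint and marginal empirical distributions. Call a cell $(x,y)$ *empty* if $\hat P(x,y)=0$. The inequality $\log z\ge1-1/z$ gives

$$\hat I_1=\sum_{\text{nonempty}}\hat P(x,y)\log\frac{\hat P(x,y)}{\hat P(x)\hat P(y)}\ \ge\ 1-\sum_{\text{nonempty}}\hat P(x)\hat P(y)=:U.$$

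Here $U$ is the fraction of the $n^2$ pairs $(i,j)$ for which the cell $(X_i,Y_j)$ is empty.

Fix $i\ne j$, and condition on $X_i=x$ and $Y_j=y$, with $x$ rare. Sample $i$ falls in the cell $(x,y)$ with probability $1/c$, sample $j$ with probability $q$, and each other sample with probability $q/c\le1/(2n)$. The cell is therefore empty with probability at least $1-\frac18-\frac1{16}-\frac12>\frac14$. It follows that

$$\mathbb EU\ge\Big(1-\frac1n\Big)\cdot(a-1)q\cdot\frac14\ge\frac12\cdot\frac1{4K}\cdot\frac14=4\delta.$$

Since $A_2$ is a function of $C$, the score $\hat I_2$ is the empirical entropy of $A_2$. Concavity of entropy gives $\mathbb E\hat I_2\le H(A_2)\le2\delta$. As $U-\hat I_2\le1$, we conclude that

$$\mathbb P(\hat I_1>\hat I_2)\ge\mathbb P(U-\hat I_2>0)\ge\mathbb E(U-\hat I_2)\ge2\delta.$$

Finally, $\hat I_1-\hat I_2$ has mean at least $2\delta$ and is a signed sum of four empirical entropies. By Lemma 1, its standard deviation is at most $4(1+\log n)/\sqrt n$. If $n\to\infty$, Chebyshev's inequality gives $\mathbb P(\hat I_1>\hat I_2)\to1$. ∎

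**The claims about $\delta$ in Section 4.** If $K$ is an integer and $n=Kac$, then by Lemma 1 each MLE score has bias at most $3/K$ and vanishing variance, uniformly in $P$. Hence $e_\delta(\hat I^{\rm MLE})\to0$ whenever $\delta>6/K$.

For mere positivity, take the distribution above with $K=1$, and let $n\ge2$ be arbitrary. With positive probability, the samples occupy exactly two cells $(x,y)$ and $(x',y')$, with $x\ne x'$, $y\ne y'$ and $y,y'\notin T$. On this event $\hat I_1>0=\hat I_2$. Together with the case $n=1$ above, this gives $e_{1/128}(\hat I^{\rm MLE})>0$ for every $n$ and all large $a$ and $c$.
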